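# The complexity of generating robust solutions in convex multi-objective programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamani, Soleimani-damaneh, and Kabgani (2015) studied efficient solutions that survive all small linear perturbations of the objectives, and proposed extending gradient-like methods to generate them. We determine the complexity of this task for four classes of convex problems with $n$ variables and $p$ objectives.

For smooth, well-conditioned, strongly convex objectives on a known closed convex set and fixed $n,p\ge2$, maximizing the robustness radius to within $\epsilon$ takes $\Theta(\epsilon^{1-\min\{n,p\}})$ gradient evaluations in the worst case. For nonsmooth strongly convex objectives, no bounded number of local queries suffices. For linear problems on polytopes, deciding whether a robust solution exists is NP-complete, already with two objectives. For normalized, well-conditioned, unconstrained quadratic problems, existence is equivalent to symbolic determinant identity testing. If such a problem has a solution of radius $\epsilon$, one random weighted sum yields radius at least $(4p)^{-5n^2}\epsilon^n$ with probability at least $1/2$. No randomized polynomial-time method lowers the exponent $n$ by a fixed proportion unless NP = RP.

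**Keywords:** Multiple objective programming; Robust solution; Robustness radius; Oracle complexity; NP-completeness

## 1. Introduction

The objectives of a practical decision problem are seldom known exactly, and an efficient solution may become dominated after an arbitrarily small error in the data. Several notions of robustness address this difficulty; see Ide and Schöbel (2016) for a survey. A notion can guide a decision only if the solutions it singles out can be found.

Georgiev, Luc, and Pardalos (2013) called an efficient solution of a linear problem robust if it stays efficient under all small changes of the objective coefficients. Zamani, Soleimani-damaneh, and Kabgani (2015) carried this definition over to nonlinear problems. They related it to proper efficiency and to worst-case robustness, characterized it under convexity, and calculated a robustness radius. Rahimi and Soleimani-damaneh (2018, 2020, 2025) obtained further characterizations, for general ordering cones and in Banach spaces. Goberna, Jeyakumar, Li, and Vicente-Pérez (2018) bounded the amount of uncertainty under which some solution stays weakly efficient. Hladík (2012) showed that testing a given solution against a prescribed interval matrix of objectives is co-NP-complete.

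These works mainly describe or test robust solutions. Generating one is a different task, since robust solutions may be rare or absent. Zamani et al. (2015, Remark 3.2) suggested extending the descent methods of Fliege and Svaiter (2000) and Drummond and Iusem (2004) for this purpose. To our knowledge, the complexity of the task has remained open.

In this paper, we determine how far that suggestion can be carried out.

* **Smooth strongly convex problems.** For the well-conditioned class of Definition 2.2, we give a gradient method that maximizes the radius to within $\epsilon$ using $O(\epsilon^{1-\min\{n,p\}})$ gradient evaluations. This order is optimal. It is needed even to find *any* robust solution when one of radius $\epsilon$ is known to exist. The upper bound counts evaluations only, and its constant depends on $n$ and $p$.
* **Nonsmooth strongly convex problems.** No bound on the number of local queries exists, even for $n=p=2$ and a promised radius of $1/2$.
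* **Linear problems.** Existence is NP-complete for two objectives, although an efficient solution can be found, and a given solution tested, in polynomial time.
* **Unconstrained strongly convex quadratic problems.** Random weights find a robust solution whenever there is one. For normalized, well-conditioned data they turn a promised radius $\epsilon$ into a radius of order $\epsilon^n$. This exponent is asymptotically optimal unless NP = RP.

Section 2 collects the definitions and basic facts. Section 3 treats methods that use local information, Section 4 deals with linear constraints, and Section 5 is concerned with quadratic problems.

## 2. Preliminaries

We use the Euclidean norm for vectors and the Frobenius norm for matrices, unless a subscript indicates otherwise. Vector inequalities are componentwise, and $v^+$ is the positive part of $v$. The unit simplex of $\mathbb R^p$ is denoted by $\Sigma$. For a closed convex set $\Omega$, we write $T_\Omega(x)$ for the tangent cone at $x$ and $\Pi_\Omega$ for the nearest-point projection.

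We study the problem
$$\min f(x)\quad\text{s.t. } x\in\Omega. \tag{1}$$
Throughout, $\Omega\subseteq\mathbb R^n$ is closed and convex with more than one point, and $f:\mathbb R^n\to\mathbb R^p$ has convex components. If $f$ is differentiable, $\nabla f(x)$ is its $p\times n$ Jacobian. A point $\bar x\in\Omega$ is *efficient* if no $x\in\Omega$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$.

**Definition 2.1.** (Zamani et al., 2015) A point $\bar x\in\Omega$ is *robust* if there is $\epsilon>0$ such that $\bar x$ is efficient for $f(x)+Cx$ on $\Omega$ whenever $\|C\|<\epsilon$. Its *robustness radius* $r(\bar x)$ is the supremum of these $\epsilon$, and is $0$ if $\bar x$ is not robust. We put $r^*=\sup_{x\in\Omega}r(x)$.

The following formula is essentially known; see Zamani et al. (2015, Theorem 4.2) and Rahimi and Soleimani-damaneh (2018). We prove the exact form that we need.

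**Lemma 2.1.** *For each $\bar x\in\Omega$,*
$$r(\bar x)=\inf_{x\in\Omega\setminus\{\bar x\}}\frac{\|(f(x)-f(\bar x))^+\|}{\|x-\bar x\|}=\min_{d\in T_\Omega(\bar x),\ \|d\|=1}\|(f'(\bar x;d))^+\|. \tag{2}$$

**Proof.** Let $x\in\Omega\setminus\{\bar x\}$ and $v=f(x)-f(\bar x)$. If $x$ dominates $\bar x$ after the perturbation $C$, then $\|v^+\|\le\|C\|\,\|x-\bar x\|$. Conversely, for every vector $w>0$, the perturbation
$$C=-\frac{(v^++w)(x-\bar x)^T}{\|x-\bar x\|^2}$$
makes $x$ dominate $\bar x$. Letting $w\to0$ gives the first equality.

The difference quotients of $f$ decrease to $f'(\bar x;d)$, which is continuous in $d$. The feasible directions are dense in $T_\Omega(\bar x)$. This gives the second equality. $\square$

In particular, $r(\bar x)$ depends only on $\Omega$ and on the values of $f$ near $\bar x$.

**Definition 2.2.** The class $\mathcal F$ consists of those $f$ for which each $f_i$ is $1$-strongly convex, has a $2$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le1$. Whenever $f\in\mathcal F$, we assume $0\in\Omega$ and put $L=2\sqrt p$, a Lipschitz constant of $\nabla f$.

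For $f\in\mathcal F$ and nonzero $\lambda\ge0$, let $x(\lambda)$ be the unique minimizer of $\lambda^Tf$ on $\Omega$. By the standard weighted-sum theorem, the efficient set is $\{x(\lambda):\lambda\in\Sigma\}$.

**Lemma 2.2.** *Let $f\in\mathcal F$ and $\lambda,\mu\in\Sigma$. Then $\|x(\lambda)\|\le1$, $\|\nabla f_i(x(\lambda))\|\le3$ for each $i$, and $\|x(\lambda)-x(\mu)\|\le3\|\lambda-\mu\|_1$.*

**Proof.** Put $x=x(\lambda)$. Strong convexity and the optimality of $x$ give
$$\|y-x\|^2\le\lambda^T\nabla f(y)(y-x)\qquad\text{for all }y\in\Omega.$$
Taking $y=0$ proves the first claim, and the second follows from it. For $y=x(\mu)$ we have $\mu^T\nabla f(y)(y-x)\le0$. Hence $\|y-x\|^2\le(\lambda-\mu)^T\nabla f(y)(y-x)$, which gives the third. $\square$

## 3. Methods based on local information

We first observe that the usual descent method, run with short steps, avoids robust solutions.

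**Proposition 3.1.** *Let $\Omega=\mathbb R^n$, and let each $\nabla f_i$ be $\ell$-Lipschitz. Let $x^{k+1}=x^k-t_kv^k$, where $0<t_k\le1/\ell$ and $v^k$ is the shortest vector in the convex hull of $\nabla f_1(x^k),\dots,\nabla f_p(x^k)$. If $x^0$ is not robust, then no iterate and no accumulation point is robust.*

**Proof.** If $v^k=0$, the iterate does not move. Otherwise $\nabla f_i(x^k)^Tv^k\ge\|v^k\|^2$ for all $i$, so
$$\nabla f_i(x^{k+1})^Tv^k\ge(1-\ell t_k)\|v^k\|^2\ge0.$$
Thus $r(x^{k+1})=0$ by (2). Formula (2) also shows that $r$ is continuous, which settles the accumulation points. $\square$

To search for robust solutions, we use a signed version of the radius. For $f\in\mathcal F$, define
$$\Delta(v)=\max\{\mu^Tv:\mu\ge0,\ \|\mu\|=1\},\qquad s(x)=\min_{\|d\|=1}\Delta(\nabla f(x)d).$$
The function $\Delta$ is $1$-Lipschitz and satisfies $\Delta(v)^+=\|v^+\|$. Therefore $s$ is $L$-Lipschitz, and $s^+\le r$ on $\Omega$, with equality on $\operatorname{int}\Omega$.

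The next lemma shows that $s$ has no plateaus.

**Lemma 3.2.** *Let $f\in\mathcal F$, $a\in\mathbb R$, $b>0$ and $0<\eta\le1$. The set*
$$S=\{x\in[-1,1]^n:|s(x)-a|\le b\eta\}$$
*meets at most $K\eta^{1-n}$ cubes of a grid of side $\eta$, where $K$ depends only on $n,p,b$.*

**Proof.** Let $d$ attain the minimum defining $s(x)$. For $t\ge0$, strong convexity gives $\nabla f_i(x-td)^Td\le\nabla f_i(x)^Td-t$. Every $\mu$ in the definition of $\Delta$ has $\|\mu\|_1\ge1$. Hence
$$s(x-td)\le s(x)-t.$$

Fix a finite $1/(2L)$-net of the unit sphere, and assign to $x$ a member $e$ of the net with $\|e-d\|\le1/(2L)$. Then $s(x-te)\le s(x)-t/2$.

Suppose that $x,y\in S$ are assigned the same $e$. After interchanging them if necessary, $y=x-te+w$ with $t\ge0$ and $w\perp e$. Consequently
$$a-b\eta\le s(y)\le a+b\eta-t/2+L\|w\|,$$
so $t\le4b\eta+2L\|w\|$.

Divide the projection of $[-1,1]^n$ onto $e^\perp$ into $O(\eta^{1-n})$ pieces of diameter at most $\eta$. The points of $S$ that are assigned $e$ and lie over one piece form a set of diameter at most $(4b+2L+1)\eta$. Each such set meets a bounded number of cubes. $\square$

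The method below combines projected gradient steps, warm-started over a grid of weights, with Lipschitz branch and bound. Both devices are standard; see Bergou, Diouane, and Kungurtsev (2021) for warm starts over weights, and Piyavskii (1972) and Perevozchikov (1990) for branch and bound. The set $\Omega$ is known to the method, and only evaluations of $\nabla f$ are counted.

**Theorem 3.3.** *Let $n,p\ge2$. There are a constant $K(n,p)$ and a deterministic method with the following property. For every $\Omega$, every $f\in\mathcal F$ and every $\epsilon\in(0,1]$, the method evaluates $\nabla f$ at no more than*
$$K(n,p)\,\epsilon^{1-\min\{n,p\}}$$
*feasible points, and returns $x\in\Omega$ with $r(x)\ge r^*-\epsilon$.*

**Proof.** For a queried point $y$ and any $x\in\Omega$, the number
$$\underline r(x,y)=\min_{d\in T_\Omega(x),\ \|d\|=1}\|(\nabla f(y)d)^+\|-L\|x-y\|$$
is known without further queries. By (2),
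$$r(x)-2L\|x-y\|\le\underline r(x,y)\le r(x). \tag{3}$$
The method returns the point $x$ of a pair $(x,y)$ that maximizes $\underline r$ to within $\epsilon/2$. It is therefore enough to choose the queries so that $\sup\underline r\ge r^*-\epsilon/2$.

*Case 1: $p\le n$.* For $j\ge0$, let $W_j$ be a $2^{-j}$-net of $\Sigma$ in the $\ell_1$ norm, with $O(2^{j(p-1)})$ members. For each $\lambda\in W_j$, we compute a feasible point within $2^{-j}$ of $x(\lambda)$. For $j=0$, the origin will do.

Given $\lambda\in W_{j+1}$, start from the point computed for a nearest member of $W_j$. By Lemma 2.2, its distance from $x(\lambda)$ is at most $4\cdot2^{-j}$. The map
$$x\mapsto\Pi_\Omega\big(x-\tfrac12\nabla f(x)^T\lambda\big)$$
is a contraction with factor $1/2$ and fixed point $x(\lambda)$. Three steps therefore give the required accuracy.

Stop at the first $j$ with $2^{-j}\le\epsilon/(4L)$, and query the final points. Since $p\ge2$, the total number of queries is $O(\epsilon^{1-p})$. Every efficient solution is within $\epsilon/(4L)$ of a query, so (3) gives the claim.

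*Case 2: $p>n$.* An efficient solution on the boundary of $\Omega$ has norm at most one and has a nonzero outer normal. It is thus the image under $\Pi_\Omega$ of a point of the sphere of radius two. Query the projections of an $\epsilon/(4L)$-net of that sphere. These $O(\epsilon^{1-n})$ queries account for all boundary solutions, by (3).

For the interior solutions, let $X=\Omega\cap[-1,1]^n$ and $s^*=\max_Xs$. Their radii are at most $(s^*)^+$, while $\underline r(y,y)=r(y)\ge s(y)^+$. It therefore suffices to query a point $y\in X$ with $s(y)\ge s^*-\epsilon/2$.

Begin with the closed unit grid cubes of $[-1,1]^n$ that meet $X$. At a stage where the cubes have side $\eta$, proceed as follows.

1. Query one point of $X$ in each cube and calculate $s$ there.
2. Keep the cubes whose value is within $L\sqrt n\,\eta$ of the largest value at this stage.
3. Divide each kept cube into $2^n$ equal cubes, and pass on those that meet $X$.

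A cube containing a maximizer has value at least $s^*-L\sqrt n\,\eta$, so it is always kept. All kept values therefore lie in $[s^*-2L\sqrt n\,\eta,\ s^*]$. By Lemma 3.2, only $O(\eta^{1-n})$ cubes are kept. Stop when $L\sqrt n\,\eta\le\epsilon/2$. Since $n\ge2$, the total number of queries is $O(\epsilon^{1-n})$. $\square$

We now show that this order cannot be improved. An oracle is called *local* if its answer at $x$ is the same for any two objective maps that agree near $x$. It may return values, subdifferentials and any derivatives that exist. We use the hidden-perturbation argument of Nemirovski and Yudin (1983).

**Lemma 3.4.** *Let $f^0,f^1,\dots,f^N$ be convex objective maps, and let $D_1,\dots,D_N$ be disjoint closed sets. Suppose that $f^0$ has no robust solution on $\Omega$, and that $f^j=f^0$ outside $D_j$. Then every randomized method making at most $q$ local queries returns a robust solution with probability at most $(q+1)/N$ on one of $f^1,\dots,f^N$.*

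**Proof.** By (2), all robust solutions for $f^j$ lie in $D_j$. Fix the random choices, and run the method on $f^0$ for at most $q$ queries. Its queries and its output, if any, meet at most $q+1$ of the sets $D_j$. For every other $j$, the run on $f^j$ is identical and fails. Averaging over $j$ and over the random choices proves the lemma. $\square$

**Theorem 3.5.** *Let $n,p\ge2$, $k=\min\{n,p\}-1$ and $0<\epsilon\le(1152\,n^{3/2})^{-1}$. Suppose that either*

*(i) $\Omega=\mathbb R^k\times\mathbb R_+^{n-k}$, or*

*(ii) $\Omega=\mathbb R^n$ and $p\ge n+1$.*

*Consider a randomized method that returns a robust solution with probability at least $1/2$ for every $f\in\mathcal F$ with $r^*\ge\epsilon$. In the worst case, it makes at least*
$$\tfrac12\big(1152\,n^{3/2}\epsilon\big)^{-k}-1$$
*local queries.*

**Proof.** Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$. Let $a_1,\dots,a_{k+1}$ be the vertices of a regular simplex in $\mathbb R^k$ with center $0$ and circumradius $1/2$. Its inradius is $\rho=1/(2k)$. Put $a_i=0$ for $i>k+1$, and
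$$f_i^0(x)=\tfrac34\|x-a_i\|^2.$$
All these functions have partial derivative $\frac32x_n$ in the last variable. At every feasible point, one of $\pm e_n$ is therefore a feasible direction $d$ with $\nabla f^0(x)d\le0$. Thus $f^0$ has no robust solution.

Put $h=3\sqrt n\,\epsilon$, $R=24h$ and $e=(e_{k+1}+\dots+e_n)/\sqrt{n-k}$. For $y\in\mathbb R^k$ with $\|y\|\le\rho/4$, define
$$\psi(x)=\big((1-\|x-y\|^2/R^2)^+\big)^2,\qquad \varphi(x)=h\,(e^Tx)\,\psi(x).$$
Let $f_i^y=f_i^0+\varphi$ for $i\le k+1$, and $f_i^y=f_i^0-\varphi$ for $i>k+1$.

The function $\varphi$ is continuously differentiable and vanishes outside the ball of radius $R$ about $y$. Inside this ball,
$$|e^Tx|\le R,\qquad \|\nabla\psi\|\le2/R,\qquad \|\nabla^2\psi\|_{\rm op}\le8/R^2.$$
Hence $\|\nabla\varphi\|\le3h\le1/4$, and $\nabla\varphi$ is Lipschitz with constant $12h/R=1/2$. It follows that $f^y\in\mathcal F$.

We claim that $y$ has radius at least $\epsilon$ for $f^y$. Let $d=(d',d'')\in\mathbb R^k\times\mathbb R^{n-k}$ be a unit tangent direction, and put $M=\max_i\nabla f_i^y(y)^Td$. The first $k+1$ objectives give
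$$M\ge\tfrac32\big(\rho\|d'\|+y^Td'\big)+h\,e^Td. \tag{4}$$

In case (i), $d''\ge0$, so $e^Td\ge\|d''\|/\sqrt n$. Then (4) gives $M\ge\frac98\rho\|d'\|+3\epsilon\|d''\|\ge\epsilon$.

In case (ii), $e=e_n$, and the last objective gives
$$M\ge\tfrac32y^Td'-hd_n. \tag{5}$$
Adding (4) and (5) yields $M\ge\frac38\rho\|d'\|\ge\frac32|y^Td'|$. Substituting this into (4) and (5) yields $M\ge h|d_n|/2$. Since $h/2\le3\rho/8$, we obtain $M\ge h/(2\sqrt2)\ge\epsilon$. The claim follows from (2).

Finally, choose a maximal family of admissible centers $y$ at mutual distances greater than $2R$. By comparison of volumes, it has at least
$$\Big(\frac{\rho}{8R}\Big)^k\ge\big(1152\,n^{3/2}\epsilon\big)^{-k}$$
members. Lemma 3.4, applied to the corresponding closed balls, completes the proof. $\square$

When $r^*\ge\epsilon$, a method with error $\epsilon/2$ returns a robust solution. Theorems 3.3 and 3.5 therefore match in their dependence on $\epsilon$. Without smoothness, there is no finite bound at all.

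**Theorem 3.6.** *Let $n=p=2$ and $\Omega=\mathbb R^2$. Consider problems whose objectives are $1$-strongly convex, are $4$-Lipschitz on the unit ball, and admit a solution of radius at least $1/2$ in that ball. For each $q$ and each $\alpha>0$, every randomized method making at most $q$ local queries returns a robust solution with probability less than $\alpha$ on some such problem.*

**Proof.** For $\delta>0$ and $|y|\le1/4$, put
$$g(x)=(|x_2|-\delta)^++\tfrac12\|x\|^2,\qquad l_y(x)=yx_1-\tfrac12y^2+\tfrac12|x_2|.$$
Let $f^0$ have the components $g(x)+\frac12\|x\|^2\pm x_1$. Define $f^y$ by replacing $g$ with $\max\{g,l_y\}$. The convexity and Lipschitz requirements hold.

Both components of $f^0$ are even and convex in $x_2$, and are differentiable where $x_2=0$. At every point, one of $d=\pm e_2$ thus satisfies $(f^0)'(x;d)\le0$. Hence $f^0$ has no robust solution.

Next,
$$g(x)-l_y(x)\ge\tfrac12\big((x_1-y)^2-\delta\big),$$
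so $f^y=f^0$ outside the strip $|x_1-y|\le\sqrt\delta$. At $\bar x=(y,0)$ we have $g(\bar x)=l_y(\bar x)$, and therefore
$$\max_i\big(f_i^y(x)-f_i^y(\bar x)\big)\ge|x_1-y|+2y(x_1-y)+\tfrac12|x_2|\ge\tfrac12\|x-\bar x\|.$$
Thus $r(\bar x)\ge1/2$. As $\delta\to0$, arbitrarily many of the strips can be chosen disjoint, and Lemma 3.4 applies. $\square$

## 4. Problems with linear constraints

The lower bounds of Section 3 concern missing information. We now show that the task remains hard when the whole problem is given explicitly. The construction uses a deformed cube in the manner of Klee and Minty (1972). Encoding a hard problem along an exponentially long parametric path is an idea also used by Disser and Skutella (2019).

**Theorem 4.1.** *For rational linear objectives on a polytope given by rational inequalities, deciding whether a robust solution exists is NP-complete. Even for the two objectives $x_1-x_2$ and $-x_1-x_2$, it is NP-hard to distinguish $r^*=0$ from $r^*\ge1/3$.*

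**Proof.** *Membership in NP.* Let $f(x)=Bx$. By (2), $\bar x$ is robust if and only if
$$\{d\in T_\Omega(\bar x):Bd\le0\}=\{0\}.$$
This can be tested with $2n$ linear programs. A vertex $v$ of the smallest face containing $\bar x$ satisfies $T_\Omega(v)\subseteq T_\Omega(\bar x)$. So if a robust solution exists, some vertex is robust, and it serves as a certificate.

*Construction.* Take a 3-SAT formula with Boolean variables numbered $1,\dots,N$. Add two variables, put $M=N+2$, and add a unit clause requiring variable $M$ to be true. For later use, list every clause twice. Let $m$ be the resulting number of clauses.

The real variables are $t,y,u_1,\dots,u_M,z_1,\dots,z_m$, and we write $u_0=t$. To the positive and negative literals of variable $j$ we attach, respectively, the *slacks*
$$2-2u_{j-1}-u_j\qquad\text{and}\qquad2u_{j-1}-u_j.$$
The polytope $\Omega$ is defined by the following conditions:

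* $0\le t\le1$, and all $u_j$ and all slacks are nonnegative;
* $|z_c|$ is at most the slack of each literal in clause $c$;
* $y=\sum_{j=1}^M8^{-j}u_j$.

The objectives are $t-y$ and $-t-y$. With the tent map $T(u)=\min\{2u,2-2u\}$, the first condition gives $0\le u_j\le T(u_{j-1})\le1$.

*A robust solution yields a satisfying assignment.* Consider any feasible point at which every clause contains a literal of zero slack. The unit clause gives $u_{N+1}=1-u_M/2\ge1/2$. If both literals of a variable $j\le N$ had zero slack, then $u_j=1$ and $u_{j+1}=\dots=u_{N+1}=0$, a contradiction. The literals of zero slack on the original variables are thus consistent, and the formula is satisfiable.

Hence, if the formula is unsatisfiable, then at every feasible point some clause $c$ has only positive slacks. The coordinate $z_c$ can then be changed without changing the objectives. By (2), $r^*=0$. This conclusion is unaffected by rescaling the variables.

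*A satisfying assignment yields a robust solution.* We first estimate the position of an arbitrary feasible point. Put
$$Y(t)=\sum_{j=1}^M8^{-j}T^j(t),\qquad g=Y(t)-y,\qquad s_j=T(u_{j-1})-u_j\ge0,$$
where $T^j$ is the $j$th iterate of $T$. Since $T$ is $2$-Lipschitz, $Y$ is $\frac13$-Lipschitz. Induction on $j$ gives
$$|u_j-T^j(t)|\le\sum_{i\le j}2^{j-i}s_i,\qquad T^j(t)-u_j\ge s_j-\sum_{i<j}2^{j-i}s_i.$$
Multiplying the second inequality by $8^{-j}$ and summing, we obtain
$$g\ge\tfrac23\sum_i8^{-i}s_i\ge0,\qquad\text{and hence}\qquad |u_j-T^j(t)|\le\tfrac32\,16^Mg. \tag{6}$$

Given a satisfying assignment, put $\bar u_M=0$. Going backwards, put $\bar u_{j-1}=1-\bar u_j/2$ if variable $j$ is true, and $\bar u_{j-1}=\bar u_j/2$ otherwise. Together with $\bar t=\bar u_0$, $\bar y=Y(\bar t)$ and $\bar z=0$, this defines a feasible point $\bar x$. At this point $\bar u_j=T^j(\bar t)$, and all true literals have zero slack.

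For any feasible $x$, put $D=\frac23|t-\bar t|+g$. Then
$$\max_i\big(f_i(x)-f_i(\bar x)\big)=|t-\bar t|-(y-\bar y)\ge D,\qquad |t-\bar t|+|y-\bar y|\le2D.$$
By (6), $|u_j-\bar u_j|\le2\cdot16^MD$ for $0\le j\le M$. Each clause contains a literal whose slack vanishes at $\bar x$, so $|z_c|\le6\cdot16^MD$.

Now take $\kappa u_1,\dots,\kappa u_M$ and $\kappa z_1,\dots,\kappa z_m$ as the variables in place of $u$ and $z$, where $\kappa^{-1}=6(M+m)16^M$. The description of $\Omega$ still has polynomial length. In the new coordinates $\|x-\bar x\|\le3D$, so
$$\max_i\big(f_i(x)-f_i(\bar x)\big)\ge\tfrac13\|x-\bar x\|. \tag{7}$$
By (2), $r(\bar x)\ge1/3$. $\square$

The negative instances above have ties between different feasible points. The next result shows that hardness does not depend on such ties.

**Corollary 4.2.** *For two strongly convex quadratic objectives on a polytope, it is NP-hard to distinguish between the following cases:*

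*(i) $r^*\ge1/4$;*

*(ii) neither the problem nor any sufficiently small linear perturbation of it has a robust solution.*

**Proof.** Use the rescaled polytope above, which lies in the ball of radius two, and add $\|x\|^2/100$ to both objectives. This term is $\frac1{25}$-Lipschitz on $\Omega$. For a satisfiable formula, (7) gives $r^*\ge\frac13-\frac1{25}>\frac14$.

Suppose that the formula is unsatisfiable. By compactness, there is $\delta>0$ such that at every feasible point some clause has all its rescaled slacks at least $\delta$. Let $x$ be efficient for a perturbation $C$ with $\|C\|<\delta/50$. Then $x$ minimizes a weighted sum with weights in $\Sigma$.

With the other variables fixed, each rescaled $z_c$ ranges over an interval containing $0$. Its optimal value therefore has modulus at most $50\|C\|<\delta$. Since every clause was listed twice, $T_\Omega(x)$ contains a two-dimensional subspace. Any two linear functions on a plane are simultaneously nonpositive at some nonzero vector. Hence $r(x)=0$ by (2). $\square$

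## 5. Unconstrained quadratic problems

In this section $\Omega=\mathbb R^n$, and $f\in\mathcal F$ is quadratic:
$$f_i(x)=\tfrac12x^TQ_ix+c_i^Tx,\qquad I\preceq Q_i\preceq2I,\qquad\|c_i\|\le1. \tag{8}$$
With $Q(\lambda)=\sum_i\lambda_iQ_i$ and $c(\lambda)=\sum_i\lambda_ic_i$, we have $x(\lambda)=-Q(\lambda)^{-1}c(\lambda)$. We write
$$\sigma(x)=\min_{\|d\|=1}\|\nabla f(x)d\|.$$

**Lemma 5.1.** *We have $r(x)\le\sigma(x)$ for every $x$. For $\lambda\in\Sigma$,*
$$r(x(\lambda))\ge\tfrac12\big(\min_i\lambda_i\big)\,\sigma(x(\lambda)).$$

**Proof.** The first claim follows from (2). For $v=\nabla f(x(\lambda))d$, optimality gives $\lambda^Tv=0$. Hence
$$\big(\min_i\lambda_i\big)\|v\|\le\sum_i\lambda_i|v_i|=2\lambda^Tv^+\le2\|v^+\|,$$
and (2) gives the second claim. $\square$

We shall use the following inequality of Brudnyi and Ganzburg (1973). If $K\subset\mathbb R^p$ is a convex body, $E\subseteq K$ has positive measure, and $P$ is a real polynomial of degree at most $D$, then
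$$\max_K|P|\le\Big(\frac{4p\,\operatorname{vol}K}{\operatorname{vol}E}\Big)^D\sup_E|P|. \tag{9}$$

The next theorem shows that robust solutions of quadratic problems cannot be hidden as they were in Theorem 3.5.

**Theorem 5.2.** *Suppose that (8) has a robust solution, and let $\lambda$ be uniformly distributed on $[0,1]^p$. Then $x(\lambda)$ is robust with probability one. Moreover, with probability at least $1/2$,*
$$r(x(\lambda))\ge(4p)^{-5n^2}(r^*)^n.$$

**Proof.** By continuity, $r^*=r(x(\lambda^*))$ for some $\lambda^*\in\Sigma$. Since $\sigma(x(\lambda^*))\ge r^*$, the Cauchy–Binet formula gives a choice of $n$ rows of $\nabla f(x)$, forming a square matrix $G(x)$, such that
$$|\det G(x(\lambda^*))|\ge(r^*/\sqrt p)^n.$$
By Cramer's rule, the entries of $(\det Q(\lambda))\,G(x(\lambda))$ are polynomials of degree at most $n$. Therefore
$$P(\lambda)=(\det Q(\lambda))^n\det G(x(\lambda))$$
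is a polynomial of degree at most $n^2$, and $|P(\lambda^*)|\ge(r^*/\sqrt p)^n$. In particular, $P(\lambda)\neq0$ almost surely, and Lemma 5.1 gives the first claim.

By (9), the inequality
$$|P(\lambda)|\ge(16p)^{-n^2}(r^*/\sqrt p)^n$$
fails with probability at most $1/4$. The inequality $\min_i\lambda_i\ge1/(4p)$ also fails with probability at most $1/4$.

Suppose that both hold. Then the normalized weights are at least $1/(4p^2)$. Also $\det Q(\lambda)\le(2p)^n$, and $\|G(x(\lambda))\|\le3\sqrt p$ by Lemma 2.2. Lemma 5.1 now gives
$$r(x(\lambda))\ge\frac{|\det G(x(\lambda))|}{8p^2(3\sqrt p)^{n-1}}\ge\frac{(r^*)^n}{8p^2(3p)^n(32p^2)^{n^2}}\ge(4p)^{-5n^2}(r^*)^n.\qquad\square$$

**Remark 5.1.** Suppose that the data are rational and that a rational $\epsilon\in(0,1)$ with $\epsilon\le r^*$ is given. The function $r$ is $L$-Lipschitz, and $\|\lambda\|_1\ge1/4$ on the event used in the proof. By Lemma 2.2, rounding the weights to $O(n^2\log p+n\log(1/\epsilon))$ bits leaves a radius of at least $\frac12(4p)^{-5n^2}\epsilon^n$. Theorem 5.2 thus yields a randomized polynomial-time method that solves a single linear system.

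The remaining results rest on one construction. Let $q_1,\dots,q_n$ be quadratic functions on $\mathbb R^n$ with $q_k(0)=0$, $\|\nabla^2q_k\|_{\rm op}\le1/3$ and $\|\nabla q_k(0)\|\le2/3$. The $2n$ objectives
$$f_k^\pm(x)=\tfrac32\big(\tfrac12\|x\|^2\pm q_k(x)\big),\qquad k=1,\dots,n, \tag{10}$$
are of the form (8). Let $J(x)$ be the Jacobian of $(q_1,\dots,q_n)$, and put $\tau(x)=\min_{\|d\|=1}\|J(x)d\|_\infty$.

**Lemma 5.3.** *A point $x$ is efficient for (10) if and only if $x=J(x)^T\theta$ for some $\theta$ with $\|\theta\|_1\le1$. In that case,*
$$(1-\|\theta\|_1)\,\tau(x)\le r(x)\le\sigma(x)\le5\sqrt n\,\tau(x).$$

**Proof.** The equation is the stationarity condition for a weighted sum, with $\theta_k=\lambda_k^--\lambda_k^+$. These vectors $\theta$ fill the unit $\ell_1$ ball. For $v=J(x)d$, we have
$$\nabla f_k^\pm(x)^Td=\tfrac32(\theta^Tv\pm v_k).$$
The largest of these $2n$ numbers is at least $(1-\|\theta\|_1)\|v\|_\infty$, and each has modulus at most $3\|v\|_\infty$. $\square$

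We can now show that the exponent $n$ in Theorem 5.2 is asymptotically optimal among all polynomial-time methods.

**Theorem 5.4.** *Fix $\delta\in(0,1)$ and a polynomial $\pi$. Unless NP = RP, no randomized polynomial-time method solves the following task. Given a rational problem (8) with $p=2n$ and a rational $\epsilon$ with $0<\epsilon\le r^*$, return, with probability at least $1/2$, a rational point $x$ with*
$$r(x)\ge2^{-\pi(n)}\epsilon^{(1-\delta)n}.$$

**Proof.** We reduce from the question whether a graph on $N$ vertices has a clique of size $k$, where $2\le k\le N$. Let $A$ be its adjacency matrix and $\omega$ its clique number. Since $A$ is nonnegative, the theorem of Motzkin and Straus (1965) gives
$$\max_{\|a\|_1\le1}a^TAa=1-1/\omega. \tag{11}$$

*Construction.* Choose an integer $n=O(N)$ with $\delta n\ge N+2$, and put
$$m=n-N-1,\qquad\beta=\frac1{4N^2},\qquad b=1-\frac1k-2\beta,\qquad t_0=\beta^2b.$$
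Then $m-1\ge(1-\delta)n$ and $0<t_0\le\beta^2$. A number $\gamma\in(0,\beta^4/2]$ will be fixed at the end.

Write $x=(u,t,v)\in\mathbb R^N\times\mathbb R\times\mathbb R^m$, and put $v_{m+1}=0$ and $w=t-t_0$. Apply (10) to the $n$ functions
$$\beta u_i+\beta t(Au)_i\quad(i\le N),\qquad\gamma t,\qquad\gamma v_j-\beta wv_{j+1}\quad(j\le m).$$
They satisfy the bounds required for (10). Write $\theta=(a,a_0,\xi)$ accordingly, and put $\xi_0=0$. The equation of Lemma 5.3 becomes
$$u=\beta a+\beta tAa,\qquad v_j=\gamma\xi_j-\beta w\xi_{j-1},$$
$$t=\beta^2a^TAa+\beta^2t\|Aa\|^2+\gamma a_0-\beta\sum_j\xi_jv_{j+1}. \tag{12}$$

*The case $\omega<k$.* By (11), $a^TAa\le1-1/(k-1)\le b-2\beta$. Also $\|Aa\|^2\le N$ and $|v_j|\le\gamma+\beta|w|$. At every efficient solution, (12) therefore gives
$$2\beta^3\le\beta^2(b-a^TAa)\le(1+\beta^2N+\beta^2)|w|+\beta^4N+2\gamma\le2|w|+\beta^3.$$
Thus $|\beta w|\ge\beta^4/2$.

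Take the direction $d$ with zero $u$- and $t$-components and with $v_j$-component $(\gamma/(\beta w))^{j-1}$. Then $\|d\|\ge1$. All entries of $J(x)d$ vanish except the last, which equals $\gamma(\gamma/(\beta w))^{m-1}$. By Lemma 5.3, every efficient solution satisfies
$$\sigma(x)\le S:=5n\,(2\gamma/\beta^4)^m. \tag{13}$$

*The case $\omega\ge k$.* Let $\bar a$ be the uniform probability vector on a $k$-clique, so that $\bar a^TA\bar a=b+2\beta\le1$. For $\theta=(\alpha\bar a,0,0)$ with $0\le\alpha\le1$, the solution has $v=0$ and
$$t=\frac{\beta^2\alpha^2(b+2\beta)}{1-\beta^2\alpha^2\|A\bar a\|^2}.$$
This is $0$ at $\alpha=0$ and at least $\beta^2b$ at $\alpha=1-\beta$. Hence some $\alpha\le1-\beta$ gives $w=0$. At that point, $\|u\|_1\le\beta(1+\beta^2N)\le2\beta$.

Let $d=(d_u,d_t,d_v)$ and $\mu=\|J(x)d\|_\infty$. The last $m+1$ rows give $|d_t|\le\mu/\gamma$ and $\|d_v\|_\infty\le\mu/\gamma$. The first $N$ rows give
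$$\beta\|d_u\|_\infty\le\mu+\beta^3N\|d_u\|_\infty+2\beta^2\mu/\gamma.$$
It follows that $\|d_u\|_\infty\le2\mu/\beta+4\beta\mu/\gamma\le\mu/\gamma$. Thus $\tau(x)\ge\gamma/\sqrt n$, and Lemma 5.3 yields
$$r^*\ge\epsilon:=\beta\gamma/n.$$

*The gap.* As functions of $\gamma$, the numbers $S$ and $\epsilon^{m-1}$ are proportional to $\gamma^m$ and $\gamma^{m-1}$, respectively. We can therefore choose $\gamma=2^{-B}$, with $B$ polynomial in $n$, so that
$$S<2^{-\pi(n)}\epsilon^{m-1}\le2^{-\pi(n)}\epsilon^{(1-\delta)n}.$$

Run the supposed method on this instance, with its polynomial time bound. Accept if it returns an efficient point $x$ with $\sigma(x)>S$. Both tests take polynomial time. The first asks whether $0$ lies in the convex hull of the gradients. The second asks whether $\nabla f(x)^T\nabla f(x)-S^2I$ is positive definite.

If $\omega\ge k$, we accept with probability at least $1/2$, because $\sigma\ge r$. If $\omega<k$, we never accept, by (13). Thus the clique problem belongs to RP. $\square$

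Finally, we consider the role of randomness. The problem of Edmonds (1967), also called symbolic determinant identity testing, takes rational square matrices $M_0,\dots,M_N$ as input. It asks whether
$$M(u)=M_0+u_1M_1+\dots+u_NM_N$$
is nonsingular for some $u$. It belongs to RP (Lovász, 1979). A deterministic polynomial-time algorithm for it would imply new circuit lower bounds (Kabanets and Impagliazzo, 2004).

**Theorem 5.5.** *Deciding whether a rational problem (8) has a robust solution is equivalent to Edmonds' problem under polynomial-time many-one reductions.*

**Proof.** Given $M(u)$ of order $m$, apply (10) on $\mathbb R^N\times\mathbb R^m$ to the functions
$$\beta u_i\quad(i\le N),\qquad\beta(M(u)v)_j\quad(j\le m).$$
Here $\beta>0$ is a rational number of polynomial length, small enough for the bounds required in (10). The Jacobian is block triangular, with diagonal blocks $\beta I$ and $\beta M(u)$.

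If $M(u)$ is always singular, then $\tau=0$ everywhere, and no solution is robust. Otherwise, $M(\beta a)$ is nonsingular for some $a$ with $\|a\|_1<1$. Lemma 5.3, with $\theta=(a,0)$, shows that $(\beta a,0)$ is robust.

Conversely, consider (8). By Lemma 5.1 and continuity, a robust solution exists if and only if $\nabla f(x(\lambda))$ has rank $n$ for some $\lambda>0$. This is impossible if $p<n$, so assume $p\ge n$. Write $\nabla f(x)=G_0+\sum_jx_jG_j$, and form
$$\mathcal M(\lambda)=\begin{pmatrix}Q(\lambda)\otimes I_n&c(\lambda)\otimes I_n\\ [\,G_1\ \cdots\ G_n\,]&G_0\end{pmatrix}.$$
This $(n^2+p)\times(n^2+n)$ matrix is affine in $\lambda$. For $\lambda>0$, its upper left block is invertible, with Schur complement $\nabla f(x(\lambda))$.

Hence a robust solution exists if and only if some maximal minor of $\mathcal M$ is a nonzero polynomial. Appending $p-n$ columns of new variables gives an equivalent instance of Edmonds' problem. $\square$
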